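# Partial deadlocks in lock-sharing systems: PSPACE-hardness without branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-state processes that interact only through locks, and ask whether a fair run can block one of them forever. Mascle left open whether this *partial deadlock problem* is in PTIME for systems with two locks per process, or for exclusive systems, where a process requesting a lock has no other option. We show that it is NP-complete in the first case and PSPACE-complete in the second. PSPACE-hardness holds even if no process ever makes a choice: each one executes a fixed prologue and then a fixed loop, both of bounded length. For nested exclusive systems, we lower from five to three the number of locks per process needed for NP-hardness.

## 1 Introduction

Lower bounds for concurrent systems usually rely on processes that can read something: a message, a variable, or the marking of a place [1]. A blocking lock offers much less. A process that requests it is delayed, and on resuming it cannot even tell whether it has waited. We study how much of the complexity of deadlock detection survives when this is the only form of interaction.

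We work with the lock-sharing systems (LSS) of Gimbert, Mascle, Muscholl and Walukiewicz [3]. Mascle [6] proved that verifying them against local regular objectives is PSPACE-complete. The problem becomes NP-complete if locks are nested, or if each process uses two locks (2LSS), because local runs then have short summaries called patterns. For 2LSS that are also *exclusive*, meaning that acquisitions are blocking, he decides in PTIME whether a given process can be blocked. His conclusion asks whether either of these last two restrictions alone gives a PTIME algorithm for *partial* deadlocks, in which an arbitrary process is blocked.

The known simulations do not address this question. Following Kahlon, Ivančić and Gupta [4], they transmit information through interleaved acquisitions. This gives PSPACE-hardness of blocking a given process with eight locks per process [6], and a simulation of Turing machines by dynamically created processes with four locks each [7]. But a receiver has to guess what is being sent, and wrong guesses are punished by a deadlock. Such systems have partial deadlocks whatever the instance they encode, and so do the 2LSS in the NP-hardness proof of [6]. For partial deadlocks, a negative instance must give a system in which *every* process runs forever under *every* fair schedule.

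The best lower bound we know of for exclusive systems is NP-hardness. It is implicit in the reduction of [6] for nested systems with five locks per process. Tunç, Mathur, Pavlogiannis and Viswanathan [8] use a similar reduction for deadlock patterns in execution traces.

We determine the complexity in both open cases. All systems in the table are sound.

| Systems | Partial deadlock problem |
|---|---|
| exclusive 2LSS | in PTIME [6] |
| 2LSS | NP-complete (Proposition 1) |
| nested exclusive LSS, three locks per process | NP-complete (Proposition 2) |
| exclusive LSS | PSPACE-complete (Proposition 3) |

Our main result is the last line, which we prove under a restriction much stronger than exclusiveness. The processes are *straight-line*: each has a single infinite local run, known in advance. Moreover, each has at most 250 states and 38 locks. The same reduction applies to global deadlocks and to blocking a given process. So unless NP = PSPACE, no notion of pattern can give short certificates for deadlocks in these systems.

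A straight-line process cannot record data by choosing a branch. We store each bit in whether a process is *late* relative to a clock, and compute by propagating delays. Computing with delays is a known idea in hardware, as in race logic [5]. The difficulty here is to do it with locks that are all initially free, under an arbitrary scheduler, and without any unintended deadlock.

**Overview.** Section 2 contains the definitions. Section 3 proves the two NP lower bounds, and Section 4, which does not depend on it, proves the PSPACE lower bound.

## 2 Definitions

We use the model of [6]. An *LSS* consists of a finite set of locks and a finite set of processes. A process is a finite transition system with an initial state. Each of its transitions carries an operation $\mathtt{get}_x$, $\mathtt{rel}_x$ or $\mathit{nop}$, where $x$ is a lock. All locks are initially free. A run interleaves transitions of the processes, where $\mathtt{get}_x$ requires $x$ to be free and $\mathtt{rel}_x$ requires the process to hold $x$.

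An LSS is:

- *sound* if the state of a process determines the locks it holds, and no transition acquires one of those locks or releases any other;
- a *2LSS* if each process uses two locks;
- *nested* if a process only ever releases the most recently acquired of its locks;
- *exclusive* if, whenever a transition leaving a state carries $\mathtt{get}_x$, all transitions leaving that state do.

A run is *process-fair*, or simply *fair*, if each process either moves infinitely often or is never enabled from some point on. In the second case the process is *blocked*.

**Definition 1.** Given a sound LSS, the *partial deadlock problem* asks whether some fair run blocks at least one process. The *process deadlock problem* asks whether some fair run blocks a given process, and the *global deadlock problem* whether some fair run blocks all of them.

These are instances of the regular verification problem of [6]. By the upper bounds proved there, they are in PSPACE, and in NP for sound 2LSS and for sound nested LSS. We thus only prove lower bounds.

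**Definition 2.** An LSS is *straight-line* if every state of every process has exactly one outgoing transition. We then write a process as a word $\alpha\beta^\omega$ of operations, with *prologue* $\alpha$ and *loop* $\beta$.

Straight-line systems are exclusive. In a configuration of such a system, $p$ *waits for* $q$ if the next operation of $p$ acquires a lock held by $q$. A *circular deadlock* is a cycle of distinct processes, each waiting for the next.

**Lemma 1.** *Consider a sound straight-line LSS in which no process keeps a lock forever along its word $\alpha\beta^\omega$. If a fair run blocks a process, then it reaches a circular deadlock. Conversely, a run reaching a circular deadlock extends to a fair run that blocks all processes of the cycle.*

*Proof.* A blocked process requests a lock that is eventually never free. That lock stays with a single process, which by assumption must be blocked as well. Iterating gives a cycle.

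Conversely, any finite run extends to a fair one: always schedule an enabled process that has been idle the longest. The processes of a circular deadlock never move again. ∎

## 3 Few locks per process

Both reductions of this section start from a variant of the forbidden pairs problem of Gabow, Maheshwari and Osterweil [2]. A *paired graph* is a directed graph whose vertices are partitioned into pairs $\{x,\bar x\}$, with no loops and no arc inside a pair. A simple cycle is *consistent* if it contains at most one vertex of each pair.

**Lemma 2.** *Deciding whether a paired graph has a consistent cycle is NP-hard, even when we are given an arc that lies on every cycle.*

*Proof.* Take a 3SAT formula with $q$ clauses, none containing opposite literals. Create vertices $c_0,\dots,c_q$ and an arc from $c_q$ to $c_0$. For each literal of clause $i$, add a path from $c_{i-1}$ to $c_i$. This path has one fresh inner vertex for each occurrence of the opposite literal, and one spare inner vertex.

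For any two opposite occurrences, pair the vertices that their paths devote to each other. Pair every remaining vertex with a fresh isolated one. A simple cycle uses the arc $(c_q,c_0)$ and selects one literal per clause. It is consistent exactly when no two selected literals are opposite. ∎

### 3.1 NP-hardness for 2LSS

For sound 2LSS in which every state has an outgoing transition, global deadlocks can be detected in PTIME (see [3] and [6, Section 4]). Partial deadlocks behave differently.

**Proposition 1.** *The partial deadlock problem is NP-complete for sound 2LSS. It remains so if the system is nested, processes have at most six states, and every state has an outgoing transition.*

*Proof.* Given a paired graph, we use its vertices as locks and create two kinds of processes.

The *pair process* of $\{x,\bar x\}$ chooses by a $\mathit{nop}$ between the sequences $\mathtt{get}_x\,\mathtt{get}_{\bar x}$ and $\mathtt{get}_{\bar x}\,\mathtt{get}_x$. Both lead to a final state with a $\mathit{nop}$ loop.

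The *arc process* of $(x,y)$ has initial state $0$, with a $\mathit{nop}$ loop, and transitions
$$0\xrightarrow{\mathtt{get}_x}1,\qquad 1\xrightarrow{\mathtt{rel}_x}0,\qquad 1\xrightarrow{\mathtt{get}_{\bar y}}2,\qquad 2\xrightarrow{\mathtt{rel}_{\bar y}}1 .$$
This is the literal gadget of [6], with a loop added so that it is always enabled.

Suppose $Z$ is a consistent cycle. For each $x$ on $Z$, the process of the arc of $Z$ leaving $x$ takes $x$, and the pair process of $\{x,\bar x\}$ chooses to request $x$ first. The other pair processes go to their final states. We then repeat the following forever. The process of each arc $(x,y)$ of $Z$ takes and releases $\bar y$, which is free by consistency, and every process in a state with a $\mathit{nop}$ loop executes it. This run is fair, and it blocks the processes of the pairs that meet $Z$.

Conversely, consider a fair run blocking some process. Arc processes move infinitely often, so a pair process is blocked. Let $U$ be the set of locks eventually kept forever by an arc process. Any blocked pair process is requesting a lock of $U$, since only arc processes share its locks. In particular $U\neq\emptyset$.

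Let $x\in U$ be kept by the process of $(x,y)$. This process eventually alternates between states $1$ and $2$, so $\bar y$ is free infinitely often. Hence $\bar y\notin U$, and the pair process of $\{y,\bar y\}$ never reaches its final state. It is therefore blocked, which forces $y\in U$.

Thus every vertex of $U$ has a successor in $U'=\{y\in U\mid\bar y\notin U\}$. So $U'$ contains a simple cycle, and this cycle is consistent. ∎

### 3.2 Three nested locks

The next reduction uses guard locks, as in [6, 8]. Since [6] gives a PTIME algorithm for sound exclusive 2LSS, its three locks cannot be reduced to two unless P = NP.

**Proposition 2.** *The partial and process deadlock problems are NP-complete for sound nested exclusive LSS with three locks per process, even for straight-line ones with empty prologues.*

*Proof.* Given a paired graph, take one lock per vertex and one lock $g_x=g_{\bar x}$ per pair. The process of an arc $(x,y)$ is
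$$(\mathtt{get}_{g_x}\ \mathtt{get}_x\ \mathtt{get}_y\ \mathtt{rel}_y\ \mathtt{rel}_x\ \mathtt{rel}_{g_x})^\omega .$$
Given a consistent cycle, we obtain a circular deadlock by letting the process of each of its arcs execute two operations.

Conversely, consider a circular deadlock. No process on it is at its first operation, as it would hold no lock. None is at its second, as its predecessor would then be at its first. So each holds $g_x$ and $x$ and requests $y$. Their arcs form a cycle, which is consistent because the locks $g_x$ they hold are distinct.

We conclude by Lemma 1. For the process deadlock problem, we choose the process of the arc that lies on every cycle. ∎

## 4 Straight-line processes

**Proposition 3.** *The partial, process and global deadlock problems are PSPACE-complete for sound straight-line LSS in which every process has at most 250 states and uses at most 38 locks.*

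*More precisely, it is PSPACE-hard to distinguish such systems that have a global deadlock from those in which no fair run blocks any process.*

We construct a system with only one possible circular deadlock, and show that it is reachable exactly when a given monotone network dies out.

### 4.1 Monotone networks

A *network* has nodes $1,\dots,n$ and, for each node $k$, two sets $I_k^1,I_k^2$ of at most two nodes each. Its evolution is given by
$$S_0=\{1\},\qquad S_{t+1}=\{k\mid I_k^1\cap S_t\neq\emptyset\text{ and }I_k^2\cap S_t\neq\emptyset\}.$$
It *dies out* if some $S_t$ is empty, in which case all later ones are. A node can compute a binary conjunction, a binary disjunction, a copy, or the constant false. The following simulation is standard.

**Lemma 3.** *Deciding whether a network dies out is PSPACE-hard.*

*Proof.* Fix a deterministic polynomial-space one-tape machine for a PSPACE-complete language, which loops instead of rejecting. Its configurations on a given input are words of polynomial length $L$ over a fixed alphabet. We index positions modulo $L$. Each letter of the next configuration is determined by three consecutive letters of the current one.

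Let the variable $x_{i,a}$ mean that position $i$ carries $a$. Update it to the disjunction of $x_{i-1,b}\wedge x_{i,c}\wedge x_{i+1,d}$ over the triples $(b,c,d)$ that produce $a$ and do not contain the accepting state.

Until the machine accepts, each position has exactly one true variable. If it accepts, then some position loses all its true variables. This loss is permanent and spreads to the neighbouring positions at each step, so all variables eventually become false.

Write each update formula with binary gates. Pad it with copy gates so that its output gate is a copy and all variables occur at one common depth $D$. Make each gate a node, and identify the output gate with $x_{i,a}$. Finally, let node $1$ be a fresh constant false node, and add it as a disjunct to those $x_{i,a}$ that are true in the initial configuration. Then $S_{1+jD}$ is the set of variables that are true after $j$ updates. The network has $O(L)$ nodes, and it dies out if and only if the machine accepts. ∎

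### 4.2 Links

We synchronise processes by passing locks hand over hand, an idea from [4]. We cannot force processes to start together, so our version must let either side start arbitrarily late.

A *link of size $K\ge3$* between a *parent* $P$ and a *child* $Q$ consists of *ring locks* $r_0,\dots,r_{K-1}$, indexed modulo $K$, and a *door lock* $z$. No other process uses them. We name the following sequences of operations.

| Parent | Child |
|---|---|
| $\mathsf{join}=\mathtt{get}_z\,\mathtt{get}_{r_0}\,\mathtt{get}_{r_1}$ | $\mathsf{join}'=\mathtt{get}_z\,\mathtt{get}_{r_2}\cdots\mathtt{get}_{r_{K-1}}\,\mathtt{rel}_z$ |
| $\mathsf{call}_s=\mathtt{rel}_{r_s}$ | $\mathsf{accept}_s=\mathtt{get}_{r_s}$ |
| $\mathsf{collect}_s=\mathtt{get}_{r_{s+2}}$ | $\mathsf{reply}_s=\mathtt{rel}_{r_{s+2}}$ |
| $\mathsf{door}=\mathtt{rel}_z\,\mathtt{get}_z$ | |

A *block* is the sequence $E=\prod_{s=0}^{K-1}\mathsf{call}_s\,\mathsf{collect}_s$ for the parent, and $E'=\prod_{s=0}^{K-1}\mathsf{accept}_s\,\mathsf{reply}_s$ for the child. Projected on the locks of the link, the two processes will be
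$$\mathsf{join}\,(E\ \mathsf{door}\ E)^\omega\qquad\text{and}\qquad\mathsf{join}'\,(E')^\omega .$$

A process is *at* an operation if this is its next operation. A process that has joined is *before* an operation if this is its next operation on the ring locks of the link. The ring locks it holds are then as follows.

| Position | Ring locks held |
|---|---|
| $P$ before $\mathsf{call}_s$ | $r_s,r_{s+1}$ |
| $P$ before $\mathsf{collect}_s$ | $r_{s+1}$ |
| $Q$ before $\mathsf{accept}_s$ | all but $r_s,r_{s+1}$ |
| $Q$ before $\mathsf{reply}_s$ | all but $r_{s+1}$ |

**Lemma 4.** *The following hold in every run.*

1. *$Q$ never waits while holding $z$.*
2. *If $P$ waits at $\mathsf{collect}_s$, then $Q$ is before $\mathsf{accept}_s$ or before $\mathsf{reply}_s$.*
3. *If $Q$ waits at $\mathsf{accept}_s$, then either $P$ is before $\mathsf{call}_s$, or the next ring operation of $P$ acquires a lock that is free.*
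4. *$P$ and $Q$ never both wait for ring locks of the link.*
5. *When the second of them finishes joining, $P$ is before $\mathsf{call}_0$ and $Q$ is before $\mathsf{accept}_0$. If $Q$ is the second, then $P$ has executed an odd number of blocks. From then on, ring operations occur in the order $\mathsf{call}_0\,\mathsf{accept}_0\,\mathsf{reply}_0\,\mathsf{collect}_0\,\mathsf{call}_1\cdots$.*

*Proof.* (1) While $Q$ holds $z$, the parent either has not started joining or is inside $\mathsf{door}$. It then holds none of $r_2,\dots,r_{K-1}$.

(2) The child holds $r_{s+2}$ but not $r_{s+1}$. It has finished joining, since $P$ holds $z$. The table gives the claim.

(3) The parent holds $r_s$, and no other ring lock except possibly $r_{s+1}$. If it holds both, it is before $\mathsf{call}_s$. Otherwise its next ring operation, possibly the last one of $\mathsf{join}$, acquires $r_{s+1}$, which is free.

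(4) By (1), the child can only wait for a ring lock at some $\mathsf{accept}_s$. Apply (3).

(5) If $Q$ takes $z$ first, it finishes joining before $P$ starts. When $P$ finishes, it holds $r_0$ and $r_1$, so $Q$ is before $\mathsf{accept}_0$. If $P$ takes $z$ first, then $Q$ can only join during a $\mathsf{door}$, which follows an odd number of blocks.

Now suppose that $P$ is before $\mathsf{call}_s$ and $Q$ before $\mathsf{accept}_s$. By the table, exactly one ring operation is possible at each of the next four steps: $\mathsf{call}_s$, $\mathsf{accept}_s$, $\mathsf{reply}_s$, $\mathsf{collect}_s$. This leads to the same situation for $s+1$. ∎

So a child that arrives after its parent is still let in, but with the wrong parity. We will use this to detect a wrong starting order without blocking anyone.

### 4.3 The system

Fix a network with $n$ nodes. For each node $k$ we create a *relay* $C_k$ and four *workers* $X_{k,\ell,j}$, with $\ell\in\{0,1\}$ and $j\in\{1,2\}$. The relays together act as a clock. Relay $C_k$ is the parent of its four workers, through links of size 3. If $k<n$, it is also the parent of $C_{k+1}$, through a link of size 7. The links thus form a tree with root $C_1$.

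The two workers $X_{k,\ell,1},X_{k,\ell,2}$ form the *gate* $(k,\ell)$, of *layer* $\ell$. As in a master–slave latch, layer 1 computes the next value of a node and layer 0 copies it. Accordingly:

- the *inputs* of $X_{k,1,j}$ are the workers of the gates $(h,0)$ with $h\in I_k^j$;
- the *inputs* of $X_{k,0,j}$ are the workers of the gate $(k,1)$.

A *flag* is a lock $x$ with a designated *owner*. The owner raises and lowers it with ${\uparrow}x=\mathtt{get}_x$ and ${\downarrow}x=\mathtt{rel}_x$. Other processes only *test* it, with $?x=\mathtt{get}_x\,\mathtt{rel}_x$. Each worker $X$ owns a flag $o_X$. Each gate $(k,\ell)$ has an ordinary lock $m_{k,\ell}$, and two flags $u_{k,\ell},v_{k,\ell}$ owned by $C_k$.

**Workers.** A *lap* of a worker $X$ of gate $(k,\ell)$ is
$$
\begin{aligned}
\mathsf{Lap}_X={}&\mathsf{accept}_0\,\mathsf{reply}_0\ \mathsf{accept}_1\,\mathsf{reply}_1\ \mathsf{accept}_2\ \Big(\prod_{Y\text{ input of }X}?o_Y\Big)\ {\uparrow}o_X\ \mathsf{reply}_2\\
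&\underbrace{\mathtt{get}_{m_{k,\ell}}\ \ ?u_{k,\ell}\ \ ?v_{k,\ell}\ \ \mathtt{rel}_{m_{k,\ell}}}_{\text{the turnstile}}\ \ {\downarrow}o_X .
\end{aligned}
$$

The relay will close the turnstile by raising $v$. Later it raises $u$ and lowers $v$, which lets at most one worker through. If both workers have been delayed by their inputs, one of them therefore stays behind with its flag raised, and delays the next layer in turn.

**Relays.** A superscript indicates the child concerned, and $\mathsf{ask}_s^Q$ abbreviates $\mathsf{call}_s^Q\,\mathsf{collect}_s^Q$. The lap $\mathsf{Lap}_{C_k}$ consists of seven *phases* $s=0,\dots,6$. Phase $s$ is
$$\mathsf{accept}_s\ \ W_{k,s}\ \ \mathsf{ask}_s^{C_{k+1}}\ \ \mathsf{reply}_s ,$$
where $\mathsf{accept}_s$ and $\mathsf{reply}_s$ are omitted for $k=1$, and $\mathsf{ask}_s^{C_{k+1}}$ is omitted for $k=n$. The word $W_{k,0}$ is empty. For $\ell\in\{0,1\}$, with $X,X'$ the workers of gate $(k,\ell)$, we set
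$$
\begin{aligned}
W_{k,3\ell+1}&=\mathsf{ask}_0^X\,\mathsf{ask}_1^X\,\mathsf{ask}_0^{X'}\,\mathsf{ask}_1^{X'}\ \mathsf{call}_2^X\,\mathsf{call}_2^{X'}\ {\uparrow}v_{k,\ell} &&\text{(close)}\\
W_{k,3\ell+2}&={\downarrow}u_{k,1-\ell} &&\text{(open)}\\
W_{k,3\ell+3}&=\mathsf{collect}_2^X\,\mathsf{collect}_2^{X'}\ {\uparrow}u_{k,\ell}\ {\downarrow}v_{k,\ell} &&\text{(shift)}.
\end{aligned}
$$
A relay is *in phase $s$* if its next operation belongs to that phase.

**Complete processes.** Enumerate all processes as $p_1,\dots,p_{5n}$ and add locks $f_1,\dots,f_{5n}$, with indices modulo $5n$. Process $p=p_i$ is
$$\mathsf{Init}_p\ \big(\mathsf{Lap}_p\ \mathsf{Fin}_p\ \mathsf{Doors}_p\ \mathsf{Lap}_p\big)^\omega ,$$
where:

- $\mathsf{Init}_p$ executes $\mathsf{join}'$ on the link to the parent of $p$, if any, and then $\mathsf{join}$ on the link to each child. For $p=C_k$ it ends with ${\uparrow}u_{k,1}$.
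- $\mathsf{Fin}_p=\mathtt{get}_{f_i}\,\mathtt{get}_{f_{i+1}}\,\mathtt{rel}_{f_{i+1}}\,\mathtt{rel}_{f_i}$, as for the dining philosophers.
- $\mathsf{Doors}_p$ executes $\mathsf{door}$ on the link to each child.

One exception starts the computation: **in the first lap of $C_1$, the operation ${\uparrow}v_{1,0}$ is moved in front of the two operations $\mathsf{call}_2$ that precede it.** The first iteration of the loop of $C_1$ thus becomes part of its prologue.

The system is sound and straight-line, and every acquired lock is later released, so Lemma 1 applies. A relay uses at most $2\cdot8+4\cdot4+4+2=38$ locks, and a worker at most 14. Prologue and loop together have at most 228 operations for $C_1$, and at most 157 for any other process.

The following facts can be read off the definition of $C_k$.

- **(F1)** Until it completes $\mathsf{Init}$, it holds no flag.
- **(F2)** Let $X$ be a worker of gate $(k,\ell)$. At $\mathsf{collect}_0^X$, the only flag it holds is $u_{k,1-\ell}$. At $\mathsf{collect}_2^X$, the only flag it holds is $v_{k,\ell}$.
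- **(F3)** If it holds $u_{k,0}$ or $v_{k,0}$, then it is in one of the phases $1,\dots,5$.

Call a configuration *final* if every $p_i$ is at the operation $\mathtt{get}_{f_{i+1}}$ of $\mathsf{Fin}_{p_i}$. No process can move in such a configuration.

### 4.4 There is no other deadlock

The next lemma covers all runs, including those in which some relays have not started and the remaining parts of the clock are out of step.

**Lemma 5.** *Every reachable configuration with a circular deadlock is final.*

*Proof.* Let $\Gamma$ be a cycle of processes, each waiting for its successor.

Suppose that some process on $\Gamma$ waits for one of the locks $f_i$. Its successor holds such a lock and is waiting, so it is some $p_j$ at $\mathtt{get}_{f_{j+1}}$. For the same reason, the successor of $p_j$ is $p_{j+1}$, at $\mathtt{get}_{f_{j+2}}$, and so on. The configuration is then final. We now assume that no process on $\Gamma$ waits for any $f_i$, and derive a contradiction.

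No process on $\Gamma$ waits for a door lock. Indeed, a child requesting it holds no lock at all, and a child holding it is not waiting, by Lemma 4(1). Also, a waiting process that holds a flag is its owner, because a tester releases the flag in its next operation. So no process on $\Gamma$ is at an operation ${\uparrow}x$. In particular, relays on $\Gamma$ only wait for ring locks.

*Step 1: workers on $\Gamma$.* A worker on $\Gamma$ is at some $\mathsf{accept}_s$, or is testing an input, or is in the turnstile. In the first case it holds only ring locks, so its predecessor is its relay, waiting on the same link. This contradicts Lemma 4(4).

If it is testing an input $Y$, then its successor is $Y$. Since $Y$ is waiting with $o_Y$ raised, $Y$ is in the turnstile.

If it is in the turnstile of gate $(k,\ell)$, then $\Gamma$ continues to $C_k$, either directly or through the other worker of the gate. In both cases $C_k$ holds $u_{k,\ell}$ or $v_{k,\ell}$.

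Hence $\Gamma$ contains a relay. Its workers, if there are any, form maximal *segments*, each preceded and followed by a relay.

*Step 2: every segment is preceded by a relay in $\mathsf{Init}$ or in phase 6, and followed by a relay in one of the phases $1,\dots,5$.* Let $X$ be the first worker of a segment, and $(k,\ell)$ its gate. Its predecessor waits for a ring lock, so it is $C_k$.

Suppose that $X$ is in the turnstile, and thus before $\mathsf{accept}_0$. By Lemma 4(2), $C_k$ is in $\mathsf{Init}$ or at $\mathsf{collect}_0^X$. By (F1) and (F2) it holds neither $u_{k,\ell}$ nor $v_{k,\ell}$, which contradicts Step 1.

So $X$ is testing an input, and is before $\mathsf{reply}_2$. By Lemma 4(2), $C_k$ is in $\mathsf{Init}$ or at $\mathsf{collect}_2^X$, which lies in phase $3\ell+3$.

If $\ell=0$, this input belongs to gate $(k,1)$. By Step 1, $C_k$ then holds $u_{k,1}$ or $v_{k,1}$, contradicting (F1) and (F2). Thus $\ell=1$, and the input belongs to some gate $(h,0)$. The segment is followed by $C_h$, which holds $u_{h,0}$ or $v_{h,0}$. We conclude by (F3).

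*Step 3: if $C_k$ is on $\Gamma$ and in phase $s\in\{1,\dots,5\}$, then its successor is a relay in phase $s$.* The successor is a relay by Step 2.

If it is $C_{k+1}$, then $C_k$ waits at $\mathsf{collect}_s$. By Lemma 4(2), $C_{k+1}$ is before $\mathsf{accept}_s$ or before $\mathsf{reply}_s$. As $s\ge1$, its operation $\mathsf{accept}_s$ immediately follows $\mathsf{reply}_{s-1}$. So it is in phase $s$.

If it is $C_{k-1}$, then $C_k$ waits at $\mathsf{accept}_s$. On this link, each acquisition of a ring lock by $C_{k-1}$ immediately follows its previous operation on the link. In the second case of Lemma 4(3), $C_{k-1}$ would therefore be enabled. So it is between $\mathsf{collect}_{s-1}^{C_k}$ and $\mathsf{call}_s^{C_k}$. The only operation there that can lie outside phase $s$ is the release $\mathsf{reply}_{s-1}$. As $C_{k-1}$ is waiting, it is in phase $s$.

*Conclusion.* If $\Gamma$ had a segment, then by Steps 2 and 3 we would meet only relays when following $\Gamma$ from the end of that segment. This is impossible on a cycle. Hence $\Gamma$ consists of relays only. Their links form a path, so $\Gamma$ has length two, contradicting Lemma 4(4). ∎

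### 4.5 The system simulates the network

We number laps from $0$. For $\tau=2t+\ell$ with $\ell\in\{0,1\}$, *round* $\tau$ consists of phases $3\ell+1$, $3\ell+2$, $3\ell+3$ of lap $t$ of the relays. We call them its *close*, *open* and *shift* stages. Lap $t$ of the workers of layer $\ell$ is associated with this round.

**Lemma 6.** *If the network dies out, then a final configuration is reachable.*

*Proof.* Choose an odd $N$ with $S_N=\emptyset$. First execute the sequences $\mathsf{Init}_p$ one at a time, children before parents. Then let every process execute $N$ laps, with the relays moving in the order imposed by their links. Whenever a process reaches $\mathsf{Fin}\ \mathsf{Doors}$ after fewer than $N$ laps, it executes this sequence without interruption.

It remains to schedule the workers. Call a worker *parked* if it is at the first operation of the turnstile, and thus has its flag raised. We maintain the following invariant between rounds. Every worker is either parked or between two laps, and each gate has at most one parked worker. The gates that have one are:

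- none, before round $0$;
- the gates $(k,0)$ with $k\in S_t$, after round $2t$;
- the gates $(k,1)$ with $k\in S_{t+1}$, after round $2t+1$.

Consider round $2t+\ell$.

*Close.* Each worker of layer $\ell$ answers the calls of its relay, up to and including $\mathsf{accept}_2$. If none of its inputs is parked, it completes its lap before the relay raises $v$. This is possible because the flags it tests and the lock $m$ are free. Otherwise it *stays* where it is. As an exception, both workers of gate $(1,0)$ stay in round $0$.

*Open.* Once $u_{k,1-\ell}$ is lowered, the parked worker of gate $(k,1-\ell)$, if any, completes its lap. After this stage, the flags of all workers of layer $1-\ell$ are free.

*Shift.* The workers that stayed test their inputs, raise their flags and reply. In each gate one of them, if there is any, takes $m$ and tests $u$. The relay collects both replies, raises $u$ and lowers $v$. That worker then completes its lap.

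A gate of layer $\ell$ is left with a parked worker exactly when both its workers stayed. By the definition of inputs, this preserves the invariant.

After round $2N-1$ no worker is parked, so every process has completed $N$ laps. As $N$ is odd, every $p_i$ is at the beginning of $\mathsf{Fin}_{p_i}$. We let each $p_i$ take $f_i$. ∎

The scheduler is free to delay more workers than we did. The converse holds nonetheless, because the network is monotone.

**Lemma 7.** *If a run reaches a final configuration after $N$ laps of $C_1$, then $S_N=\emptyset$.*

*Proof.* Let $N_p$ be the number of laps completed by $p$. It is odd, since $p$ ends inside $\mathsf{Fin}_p$.

Consider a link with parent $P$ and child $Q$. Let $a$ and $b$ be the numbers of blocks that $P$ and $Q$ have executed when the second of them finishes joining. By Lemma 4(5), $N_P-a=N_Q-b$. If $Q$ were the second, we would have $b=0$ and $a$ odd, which is impossible by parity. So $a=0$, and the laps of $P$ are matched in order with the last $N_P$ laps of $Q$.

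Going down the tree, every process has completed at least $N$ laps. We renumber its *last* $N$ laps as $0,\dots,N-1$, and define rounds accordingly. On every link, the operations $\mathsf{call}_s$, $\mathsf{accept}_s$, $\mathsf{reply}_s$, $\mathsf{collect}_s$ of lap $t$ occur in this order. Each phase of a relay in these laps thus takes place during the same phase of $C_1$. Consequently:

$(*)$ Every relay finishes a stage before any relay starts the next one.

Consider a gate of layer $\ell$ and the round $\tau=2t+\ell$. A worker of this gate is *late* in round $\tau$ if it takes $m$ after the relay raises $v$. The gate is *set* in round $\tau$ if one of its workers tests $u$ after the relay raises $u$. In both definitions, the operations are those of lap $t$.

*Claim A. If both workers of a gate are late in round $\tau$, then the gate is set in round $\tau$.*

Otherwise each worker takes $m$ after ${\uparrow}v$ and before ${\uparrow}u$. It cannot test $v$ until the relay executes ${\downarrow}v$, which comes after ${\uparrow}u$. So both workers hold $m$ when $u$ is raised, a contradiction.

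*Claim B. If a gate is set in round $\tau$, then $\tau+1<2N$, and every worker whose inputs include the workers of this gate is late in round $\tau+1$.*

Let $Y$ be a worker of the gate that tests $u$ after it is raised. It raises $o_Y$ before its $\mathsf{reply}_2$, hence before the shift stage of round $\tau$ ends. It lowers $o_Y$ only after testing $u$, hence after the relay next lowers $u$. Since $Y$ completes its lap, the relay does lower $u$. This operation belongs to the open stage of round $\tau+1$, so $\tau+1<2N$.

Now let $Y$ be an input of $X$. In round $\tau+1$, the worker $X$ tests $o_Y$ after the $\mathsf{call}_2^X$ of the close stage. By $(*)$, $Y$ has raised $o_Y$ by then. So the test happens only once $o_Y$ has been lowered, after the open stage has begun. By $(*)$ again, the relay of $X$ has already raised $v$. Hence $X$ is late, which proves the claim.

Lap $0$ of $C_1$ is its actual first lap, in which $v_{1,0}$ is raised before the operations $\mathsf{call}_2$. So both workers of gate $(1,0)$ are late in round $0$. By induction on $t<N$, Claims A and B now give:

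- if $k\in S_t$, then gate $(k,0)$ is set in round $2t$;
- if $k\in S_{t+1}$, then gate $(k,1)$ is set in round $2t+1$.

By Claim B no gate is set in round $2N-1$. Therefore $S_N=\emptyset$. ∎

*Proof of Proposition 3.* The system is computable from the network in polynomial time. If the network dies out, the system has a global deadlock by Lemma 6. If it does not, then no circular deadlock is reachable by Lemmas 5 and 7, and no fair run blocks any process by Lemma 1. We conclude by Lemma 3. ∎

The construction also gives an unconditional bound on the length of error traces.

**Corollary 1.** *For infinitely many $M$, there is a sound straight-line LSS with $M$ processes of at most 250 states each that has a global deadlock, but in which every run reaching a circular deadlock has length $2^{\Omega(M)}$.*

*Proof.* Apply the construction of Lemma 3 to a machine that counts in binary on $L$ cells and then accepts. The network has $O(L)$ nodes, and it dies out only after $2^{\Omega(L)}$ steps. Lemmas 5, 6 and 7 give the result. ∎

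**Remark.** Proposition 3 needs prologues, unless NP = PSPACE. A sound process $\beta^\omega$ holds no lock between two iterations. Erasing all complete iterations of all processes from a finite run therefore gives a run of linear length that ends in the same configuration. Together with Lemma 1, this puts the partial deadlock problem for such systems in NP, matching Proposition 2.

## 5 Conclusion

Unless P = NP, detecting partial deadlocks in polynomial time requires both restrictions under which [6] achieves it. Without exclusiveness the problem is NP-complete. Without the two-lock restriction it is PSPACE-complete, even for processes of bounded size that never branch. The order in which locks are granted is thus enough to carry out arbitrary polynomial-space computations.

We did not try to minimise the number of locks in Proposition 3. For exclusive systems with a fixed bound between 3 and 37 on the number of locks per process, our results only place the partial deadlock problem between NP-hardness and PSPACE. It would be interesting to know whether it is in NP for three locks.

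## References

1. A. Cheng, J. Esparza, J. Palsberg. Complexity results for 1-safe nets. *Theoretical Computer Science* 147, 1995.
2. H. N. Gabow, S. N. Maheshwari, L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* SE-2(3), 1976.
3. H. Gimbert, C. Mascle, A. Muscholl, I. Walukiewicz. Distributed controller synthesis for deadlock avoidance. *Logical Methods in Computer Science* 21(3), 2025.
4. V. Kahlon, F. Ivančić, A. Gupta. Reasoning about threads communicating via locks. *CAV*, 2005.
5. A. Madhavan, T. Sherwood, D. Strukov. Race logic: a hardware acceleration for dynamic programming algorithms. *ISCA*, 2014.
6. C. Mascle. Model-checking lock-sharing systems against regular constraints. arXiv:2210.07914, 2022.
7. C. Mascle, A. Muscholl, I. Walukiewicz. Model-checking parametric lock-sharing systems against regular constraints. *CONCUR*, 2023.
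8. H. C. Tunç, U. Mathur, A. Pavlogiannis, M. Viswanathan. Sound dynamic deadlock prediction in linear time. *Proceedings of the ACM on Programming Languages* 7 (PLDI), 2023.
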